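\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}

\title{A short analysis of asymptotically exact streaming algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Heinrich, Munteanu and Sohler showed that a block diagonal sketch solves least
squares regression on a stream with relative error $O(1/\log f(n))$, where $f(n)$
is a lower bound on the squared smallest singular value. We give a short proof of
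this theorem for the same algorithm, under a weaker condition on the sketch size.
A blockwise Cauchy--Schwarz inequality replaces both approximate matrix
multiplication and the estimates on singular vectors. We also show that the rate
stated in their companion theorem on $k$-means fails for general coresets, and we
recover it by selecting the centers differently from the same summary.
\end{abstract}

\section{Introduction}

The precision of a streaming algorithm is usually fixed before the first item
arrives, so a longer stream brings no better guarantee. Heinrich, Munteanu and
Sohler~\cite{HMS} asked for algorithms whose error vanishes as the stream grows.
For regression and clustering they cut the stream into blocks of doubling length
and summarize later blocks more precisely. The early summaries can never be
improved. The analysis therefore has to show that they lose their influence on the
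solution, even when the early blocks carry most of the optimal cost.

\paragraph*{The model}
An infinite stream is fixed in advance and read once. Following~\cite{HMS}, an
algorithm is \emph{asymptotically exact} if it uses $\operatorname{polylog}(n)$
memory on the first $n$ items and, with probability at least $1-\delta$, its
approximation ratio tends to one.

\paragraph*{Our results}
Our principal subject is the main theorem of~\cite{HMS} on the following problem.

\begin{problem}[\emph{least squares regression}]
The rows of $A\in\R^{n\times d}$ arrive together with the entries of $b\in\R^n$.
Find $\tilde x$ with $\norm{A\tilde x-b}\le(1+\eps)\min_x\norm{Ax-b}$.
\end{problem}

Theorem~27 of~\cite{HMS} attains $\eps=O(1/\log f(n))$ when the smallest singular
value of $A$ satisfies $\sigma_d^2\ge f(n)\to\infty$. Its proof follows the scheme
of Sarl\'os~\cite{Sarlos} and Clarkson and Woodruff~\cite{CW}. It establishes an
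embedding of constant distortion and two lemmas on approximate matrix
multiplication. It then shows that the left singular vectors of $A$ have little
mass on the first rows, and refers to a proof in~\cite{CW} to combine these facts.
We know of no later proof.

We prove the theorem in full as Theorem~\ref{th:main}. It suffices that the sketch
of block $i$ preserves inner products on one subspace up to $\sqrt{\eps_i}$, where
$\eps_i$ is the error parameter of that block. The rest is one application of the
Cauchy--Schwarz inequality and the splitting of one sum. The only result we quote
is the Johnson--Lindenstrauss tail bound for a single vector. The number of rows
required for block $i$ drops from $O(d\log(1/\delta_i)/\eps_i)$ to
$O((d+\log(1/\delta_i))/\eps_i)$, where $\delta_i$ is its failure probability.

For a single sketch the underlying ideas are known. Cohen, Nelson and
Woodruff~\cite[Lemma~1]{CNW} obtain matrix products from an embedding of the joint
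column span. An embedding of distortion $\gamma$ gives regression error
$O(\gamma^2)$; see Epperly~\cite{Epperly}. Closest to our argument is the proof of
this fact by Jia and Wan~\cite[Theorem~3.7]{JW}, which is the one-block case of
Lemma~\ref{lem:blocks} below. These results give no vanishing error here. The
residual may lie entirely in the first block, and then the distortion on the span
of $A$ and $b$ need not improve. Our observation is that the errors of the blocks
can all be charged to $A$, so that the location of the residual is irrelevant.
Block diagonal sketches with data dependent sizes were analyzed in~\cite{SDR}
using bounds on chaos processes.

The other problem treated with doubling blocks in~\cite{HMS} is clustering.

\begin{problem}[\emph{$k$-means}]
For a stream $P$ of points in $\R^d$, find a set $C$ of $k$ centers minimizing
$\cost(C,P)=\sum_{p\in P}\dist(p,C)^2$.
\end{problem}

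Here the blocks are summarized by coresets~\cite{HM}. Theorem~12 of~\cite{HMS}
states that optimal centers for the union of the coresets have error
$O(1/\log f(n))$, where $f(n)$ is now the size of the smallest optimal cluster. We
give a counterexample to this rate (Theorem~\ref{th:counter}). We prove that it
does hold, for the same summary and without knowledge of $f$, if the centers are
selected by a rule in the style of Lepskii~\cite{Lepskii}
(Theorem~\ref{th:cluster}). The remaining results of~\cite{HMS}, such as those on
frequency moments and the space lower bounds, are not revisited.

Section~\ref{sec:prelim} contains the probabilistic tool, and
Section~\ref{sec:reg} proves the main theorem. Section~\ref{sec:clust}, on
clustering, is independent of both. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{\cdot}_F$ for the Frobenius
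norm and $\log$ for the binary logarithm. Throughout, $0<\delta<1/2$. A \emph{sign
matrix} with $m$ rows has independent entries, each uniform on $\{\pm1/\sqrt m\}$.

\begin{theorem}[Achlioptas \cite{Achlioptas}]\label{th:jl}
If $S$ is a sign matrix with $m$ rows, $w$ is a fixed unit vector and $0<t<1$, then
\[
\Pr\bigl[\,\bigl|\norm{Sw}^2-1\bigr|>t\,\bigr]
\le 2e^{-m(t^2/4-t^3/6)}\le 2e^{-mt^2/12}.
\]
\end{theorem}

A textbook net argument (see~\cite[Chapter~4]{Vershynin}) extends this to a
subspace. We include it for completeness.

\begin{lemma}\label{lem:net}
Let $V$ be a fixed subspace of dimension at most $d+1$, where $d\ge1$, and let
$0<\eps\le1$. If $S$ is a sign matrix with $m\ge250(d+\log(1/\delta))/\eps$ rows,
then with probability at least $1-\delta$,
\begin{equation}\label{eq:ip}
|\ip{Su}{Sv}-\ip uv|\le\sqrt\eps\,\norm u\,\norm v
\qquad\text{for all }u,v\in V.
\end{equation}
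\end{lemma}

\begin{proof}
We may assume $V\ne\{0\}$. Put $B(u,v)=\ip{Su}{Sv}-\ip uv$, and let $\beta$ be the
maximum of $|B(u,v)|$ over unit vectors in $V$. Since $B$ is symmetric,
$\beta=|B(v,v)|$ for some unit vector $v\in V$. Let $N$ be a maximal
$1/4$-separated subset of the unit sphere of $V$. Comparing volumes gives
$|N|\le9^{d+1}$. For $w\in N$ with $\norm{v-w}\le1/4$ we have
\[
\beta=|B(w,w)+B(v-w,v+w)|\le|B(w,w)|+\beta/2 .
\]
So \eqref{eq:ip} can fail only if $|B(w,w)|>\sqrt\eps/2$ for some $w\in N$. By
Theorem~\ref{th:jl}, this has probability at most
$2\cdot9^{d+1}e^{-m\eps/48}\le\delta$.
\end{proof}

\section{Regression}\label{sec:reg}

Algorithm~\ref{alg:reg} is the algorithm of~\cite{HMS}. Block $i\ge1$ has
$n_i=2^in_0$ rows, error parameter $\eps_i=\eps_0/i$ and failure probability
$\delta_i$, where $\sum_i\delta_i\le\delta$; for instance $\delta_i=\delta/(2i^2)$.
Here $n_0$ and $\eps_0$ are constants. We take $\eps_0\le1/2$, since a larger value
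only changes the constant in the sketch sizes $m_i$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{The rows of $(A\mid b)$, one at a time}
\For{$i=1,2,\ldots$}{
  Read the next $n_i$ rows $(A_i\mid b_i)$, maintaining $S_i(A_i\mid b_i)$ for a
  sign matrix $S_i$ with $m_i$ rows\;
}
When queried, report a minimizer $\tilde x$ of $\sum_i\norm{S_i(A_ix-b_i)}^2$\;
\caption{Block sketching for regression \cite{HMS}}\label{alg:reg}
\end{algorithm}

Each column of $S_i$ is used once and need not be stored. After $n$ rows there are
$l$ blocks, the last possibly incomplete, and $\tilde x$ minimizes $\norm{S(Ax-b)}$
for $S=\operatorname{diag}(S_1,\ldots,S_l)$. Let $x^*$ minimize $\norm{Ax-b}$.

The entries of $A$ are assumed in~\cite{HMS} to have logarithmically many bits. We
use this in the same form as inequality~(5) of that paper: there are constants
$c,\Delta>0$ such that the matrix $A^{(t)}$ of the first $t$ rows satisfies
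\begin{equation}\label{eq:growth}
\norm{A^{(t)}}_F^2\le c\,t^\Delta\qquad\text{for all }t.
\end{equation}

We first bound the error by a weighted average of the $\eps_i$ whose weights do not
depend on $b$.

\begin{lemma}\label{lem:blocks}
Suppose that each $S_i$ satisfies \eqref{eq:ip} with $\eps=\eps_i$ on the column
span $V_i$ of $(A_i\mid b_i)$. Then
\[
\norm{Ax^*-b}^2\ge(1-\eta)\,\norm{A\tilde x-b}^2,
\qquad\text{where}\quad
\eta=\max_{Ax\ne0}\frac{\sum_i\eps_i\norm{A_ix}^2}{\norm{Ax}^2}.
\]
\end{lemma}

\begin{proof}
Put $r=A\tilde x-b$ and $z=A(\tilde x-x^*)$. Their blocks $r_i,z_i$ lie in $V_i$.
A least squares residual is orthogonal to the column space. For the original
problem this gives $\ip z{r-z}=0$, and for the sketched problem it gives
$\ip{Sz}{Sr}=0$. By \eqref{eq:ip} and the Cauchy--Schwarz inequality,
\[
\norm z^2=\ip zr-\ip{Sz}{Sr}
\le\sum_i\sqrt{\eps_i}\,\norm{z_i}\,\norm{r_i}
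\le\Bigl(\sum_i\eps_i\norm{z_i}^2\Bigr)^{1/2}\norm r
\le\sqrt\eta\,\norm z\,\norm r .
\]
Hence $\norm z^2\le\eta\norm r^2$, and Pythagoras gives
$\norm{Ax^*-b}^2=\norm r^2-\norm z^2\ge(1-\eta)\norm r^2$.
\end{proof}

\begin{theorem}\label{th:main}
Assume \eqref{eq:growth}, and let the smallest singular value of $A$ satisfy
$\sigma_d^2\ge f(n)$, where $f(n)\to\infty$. Let
$m_i\ge250(d+\log(1/\delta_i))/\eps_i$. For each $n$ with $f(n)>1$, with
probability at least $1-\delta$ we have
$\norm{A\tilde x-b}\le(1+\eps)\norm{Ax^*-b}$, where
\[
\eps=\frac{2\Delta}{\log f(n)}+\frac{c\,(2n_0)^\Delta}{\sqrt{f(n)}}
=O\Bigl(\frac1{\log f(n)}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:net} and a union bound, the hypothesis of
Lemma~\ref{lem:blocks} holds with probability at least $1-\delta$. Since
$\eta\le\eps_1\le1/2$, the approximation ratio is then at most
$(1-\eta)^{-1/2}\le1+\eta$.

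For a unit vector $x$ we have $\norm{A_ix}\le\norm{A_i}_F$ and
$\norm{Ax}^2\ge f(n)$. Splitting the sum that defines $\eta$ at any index $j\ge1$
therefore gives
\begin{equation}\label{eq:split}
\eta\le\frac1j+\frac{\sum_{i<j}\norm{A_i}_F^2}{f(n)}
\le\frac1j+\frac{c\,(2^jn_0)^\Delta}{f(n)},
\end{equation}
because the blocks before $j$ have fewer than $2^jn_0$ rows in total. The choice
$j=\lceil\log f(n)/(2\Delta)\rceil$ yields $\eta\le\eps$.
\end{proof}

Since $d+\log(1/\delta_i)\le2d\log(1/\delta_i)$, this proves Theorem~27
of~\cite{HMS}, which assumes $m_i\ge Cd\log(1/\delta_i)/\eps_i$ for a large
absolute constant $C$. The quantity $\eta$ and a splitting as in \eqref{eq:split}
already appear in~\cite[Lemmas~22 and~31]{HMS}, where they serve for subspace
approximation.

Like the original, the theorem concerns one $n$ at a time. To cover all $n$ at
once, replace $\delta_i$ by $\delta_i/n_i$ in the condition on $m_i$ and apply
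Lemma~\ref{lem:net} to each of the $n_i$ prefixes of block $i$. With
$\delta_i=\delta/(2i^2)$, the sketch then consists of
$O(d(d+\log(n/\delta))\log^2n)$ numbers.

\subsection{Lower bounds on the regression error}

Without \eqref{eq:growth}, the first inequality in \eqref{eq:split} still gives
$\eta\to0$: let first $n$ and then $j$ tend to infinity. The rate, however, needs
an assumption of this kind.

To see this, let $d=1$ and let all $m_i$ be odd. Let $(A_i\mid b_i)$ begin with the
rows $(M_i\mid0)$ and $(0\mid M_i)$ and be zero otherwise. At the end of block $l$
we have $x^*=0$, the squared approximation ratio is $1+\tilde x^2$, and
$\tilde x=\sum_iM_i^2\rho_i/\sum_iM_i^2$. Here $\rho_i$ is the inner product of the
first two columns of $S_i$, and $1/m_i\le|\rho_i|\le1$ by parity. If
$M_l^2\ge3m_l\sum_{i<l}M_i^2$, then $|\tilde x|\ge1/(2m_l)$, although
$\sigma_1^2\ge M_l^2$ may grow as fast as we like.

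\section{Clustering}\label{sec:clust}

A set $S$ with nonnegative weights is an \emph{$\eps$-coreset} for $P$ if
$|\cost(C,S)-\cost(C,P)|\le\eps\cost(C,P)$ for every set $C$ of $k$ centers. The
algorithm of~\cite{HMS} cuts the multiset $P$ of the first $n$ points into blocks
$P_1,\ldots,P_l$ of sizes $2^i$, the last possibly incomplete. It stores an
arbitrary $\eps_i$-coreset $S_i$ for each $P_i$, where again
$\eps_i=\eps_0/i\le1/(2i)$. Let $C^*$ be optimal for $P$, let $\OPT$ be its cost,
and let $f=f(n)$ be the size of its smallest cluster.

We keep this summary and change only the output. Put $R_j=\bigcup_{i\ge j}P_i$ and
$T_j=\bigcup_{i\ge j}S_i$, so that $T_j$ is a $1/(2j)$-coreset for $R_j$. Let $C_j$
be optimal for $T_j$. The value $W=\cost(C_1,T_1)$ lies between $\OPT/2$ and
$3\,\OPT/2$. Call $h\le l$ \emph{admissible} if
\[
\cost(C_h,T_j)\le\cost(C_j,T_j)+400\,W/j\qquad\text{for all }j\le h.
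\]
This can be checked from the summary alone, and $h=1$ is admissible.

\begin{theorem}\label{th:cluster}
If $f(n)\ge4$ and $h$ is the largest admissible index, then
$\cost(C_h,P)\le(1+O(1/\log f(n)))\,\OPT$, with an absolute implied constant.
\end{theorem}

Let $J=\lfloor(\log f)/2\rfloor$. The blocks before $J$ contain fewer than
$2^J\le\sqrt f\le f/2$ points, so in particular $J\le l$. The next lemma, a variant
of Lemmas~13 and~14 of~\cite{HMS}, shows that centers of moderate cost on $R_J$
lose little on these early points.

\begin{lemma}\label{lem:prefix}
Let $C$ be a set of $k$ centers and put $M=\OPT+\cost(C,R_J)$. Every
$Q\subseteq P\setminus R_J$ satisfies $\cost(C,Q)\le\cost(C^*,Q)+16M/J$.
\end{lemma}

\begin{proof}
The cluster of each $y\in C^*$ has at least $f/2$ points $p$ in $R_J$. Averaging
$\dist(y,C)^2\le2\norm{p-y}^2+2\dist(p,C)^2$ over them gives
$\dist(y,C)\le\alpha:=2\sqrt{M/f}$. Thus $\dist(q,C)\le\dist(q,C^*)+\alpha$ for
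every point $q$. We square, sum over $Q$ and apply the Cauchy--Schwarz inequality
to obtain
\[
\cost(C,Q)-\cost(C^*,Q)\le2\alpha\sqrt{|Q|\,\OPT}+\alpha^2|Q|\le8Mf^{-1/4}.
\]
Finally, $f^{1/4}\ge2^{J/2}\ge J/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cluster}]
If $\cost(C,T_j)\le\cost(C^*,T_j)+E$ with $E\ge0$, the coreset property gives
\begin{equation}\label{eq:transfer}
\cost(C,R_j)\le\cost(C^*,R_j)+2\,\OPT/j+2E .
\end{equation}
In particular $\cost(C_j,R_j)\le3\,\OPT$. For $j\le J$, Lemma~\ref{lem:prefix}
therefore applies to $C_j$ with $M\le4\,\OPT$.

We first show that $J$ is admissible. For $j\le J$ we have
\[
\cost(C_J,R_j)\le\cost(C^*,R_j)+66\,\OPT/J\le\cost(C_j,R_j)+130\,\OPT/J .
\]
The first step uses \eqref{eq:transfer} for $C_J$ on $R_J$ and the lemma on
$R_j\setminus R_J$. The second uses $\cost(C^*,P)\le\cost(C_j,P)$ and the lemma for
$C_j$ on $P\setminus R_j$. Passing to $T_j$, we get
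\[
\cost(C_J,T_j)-\cost(C_j,T_j)
\le\frac{\cost(C_j,R_j)}j+\frac32\cdot\frac{130\,\OPT}J
\le\frac{198\,\OPT}j\le\frac{400\,W}j .
\]

Hence $h\ge J$, and the admissibility of $h$ gives
$\cost(C_h,T_J)\le\cost(C^*,T_J)+600\,\OPT/J$. By \eqref{eq:transfer}, the cost of
$C_h$ on $R_J$ exceeds that of $C^*$ by at most $O(\OPT/J)$.
Lemma~\ref{lem:prefix}, now with $M=O(\OPT)$, gives the same bound on
$P\setminus R_J$. Adding the two bounds proves the theorem.
\end{proof}

\subsection{Lower bounds on the clustering error}

Theorem~12 of~\cite{HMS} asserts the same rate for $C_1$. Its proof shows that
every center of $C^*$ is near $C_1$, but the estimate of the term marked
$({*}{*}{*})$ there needs every center of $C_1$ to be near $C^*$. This can fail.
The following example refutes the rate. It does not contradict convergence of the
ratio to one.

\begin{theorem}\label{th:counter}
For $k=2$ there are a stream of real numbers with $f(n)\to\infty$ and
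$\eps_i$-coresets $S_i$ such that $(\cost(C_1,P)/\OPT-1)\log f(n)$ is unbounded.
\end{theorem}

\begin{proof}
We build the stream in stages $s=1,2,\ldots$ from points of
$[-\frac14,\frac14]\cup\{1\}$. Suppose the earlier stages contain $g$ points.
Choose a block $i$ that has not yet begun, so late that $t=2^{i-1}$ and
$\gamma=\eps_i/2$ satisfy $g\le\gamma t/4$. Append zeros, fewer than $2t$ of them,
until block $i$ begins. Fill this block with $t$ zeros and $t$ ones. Then append
$N$ copies each of $a$ and $-a$, where $a>0$ and $2Na^2=(1+\gamma)t$. We take $N$
so large that $\gamma\log N\ge s$ and that $\theta=a+\sqrt{2t/N}$ satisfies
\[
\theta\le1/4\qquad\text{and}\qquad(1+2\gamma)(1-\theta)^2>1+5\gamma/4 .
\]
Let $S_i$ put weight $(1-2\gamma)t$ on $0$ and weight $(1+2\gamma)t$ on $1$. This
is an $\eps_i$-coreset. Each block not chosen in any stage has at most three
distinct points and is stored exactly.

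Consider the end of stage $s$. The centers $\pm a$ show that
$\OPT\le g+3ta^2+t(1-a)^2\le(1+\gamma/4)t$. Any solution in which one center is
nearest to both $a$ and $-a$ costs at least $2Na^2=(1+\gamma)t$ on $P$. So $C^*$
separates $a$ from $-a$, and $f(n)\ge N$.

The centers $\{0,1\}$ show that
$\cost(C_1,T_1)\le(1+\gamma)t+g\le(1+5\gamma/4)t\le2t$. Thus both $a$ and $-a$ are
within $\sqrt{2t/N}$ of $C_1$. If they had no common nearest center, both centers
would lie in $[-\theta,\theta]$. The weight on $1$ alone would then cost at least
$(1+2\gamma)(1-\theta)^2t>(1+5\gamma/4)t$, a contradiction. Therefore
\[
\frac{\cost(C_1,P)}{\OPT}\ge\frac{1+\gamma}{1+\gamma/4}
\ge1+\frac\gamma2\ge1+\frac s{2\log f(n)} .
\]

It remains to check that $f(n)\to\infty$ along all $n$. Splitting a point set into
parts of sizes $p\le q$ whose means are at distance $D$ lowers the $1$-means cost
by $D^2pq/(p+q)$, which lies between $pD^2/2$ and $pD^2$. The split into the ones
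and the remaining points has $D\ge3/4$ and $p\to\infty$, so its gain tends to
infinity. An optimal split gains at least as much and has $D\le5/4$. Hence the size
of its smaller part tends to infinity.
\end{proof}

\section{Conclusion}\label{sec:concl}

The regression theorem of~\cite{HMS} follows from two orthogonality relations and a
blockwise Cauchy--Schwarz inequality. Lemma~\ref{lem:blocks} is deterministic, so
it applies to any partition of the rows and to any sketches that preserve inner
products on the blocks. For $k$-means, the stated rate can be attained from the
original summary, but not always by optimizing over all of it. It would be
interesting to know which coreset constructions make the additional selection step
unnecessary.

\end{document}
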